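# Exact Alignment in Generalized Separation of Collections of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized separation theorems of Zheng & Ng and Cuong & Kruger, dual and primal vectors are aligned exactly in the case of Clarke normals, but only up to a factor $\tau<1$ in the case of Fréchet normals. We determine when $\tau=1$ is possible for product norms composed of the norm of a Banach space and a monotone outer norm. The norm of the space must be Fréchet smooth, but the product norm need not be. If the last set is a point, every outer norm works. If it is a convex cylinder (in finite dimensions, any closed convex set), the criterion is strict monotonicity of the dual outer norm. If it is an arbitrary closed set, the criterion is strict convexity of the dual outer norm. As an application, we remove $\tau$ from the local separation theorem for the maximum norm in spaces with Fréchet smooth norms, with no loss in the estimates.

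**AMS classification:** 49J52; 49J53; 46B20; 90C46

## 1. Introduction

This paper concerns the condition linking primal and dual vectors in the generalized separation theorems that have grown out of the *extremal principle* [12, 17]. It appears as an equality in the statements employing Clarke normal cones and as an inequality in those employing Fréchet normal cones. Our aim is to find out which product norms allow the equality in the Fréchet case.

In what follows, $(X,\|\cdot\|)$ is a real Banach space, $n>1$, $m:=n-1$, and $\Omega_1,\ldots,\Omega_n\subset X$ are nonempty and closed. We write $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_n$ and $\hat x:=(x_1,\ldots,x_n)$. Open and closed balls are denoted by $B_\delta(\cdot)$ and $\overline B_\delta(\cdot)$, and distances by $d$. Following Cuong & Kruger [6], we work with two product norms.

- The norm on $X^m$ is $|||(u_1,\ldots,u_m)|||:=\varphi(\|u_1\|,\ldots,\|u_m\|)$. The *outer norm* $\varphi$ on $\mathbb R^m$ is monotone: $\varphi(t)\le\varphi(t')$ if $|t_i|\le|t_i'|$ for all $i$; cf. [6, Proposition 2.3].
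- The norm $|||\cdot|||_+$ on $X^n$ is equivalent to the maximum norm and *sign-symmetric* [5], i.e., unaffected by changing the sign of any component.

These assumptions cover the maximum norm, the $p$-norms and their weighted versions. The dual of $\varphi$ is denoted by $\varphi^*$, while the other dual norms inherit the primal notation. Set
$$f(\hat x):=|||(x_1-x_n,\ldots,x_m-x_n)|||.$$
In this setting, [6, Theorem 3.1] reads as follows.

**Theorem 1.1.** *Let $\bigcap_{i=1}^n\Omega_i=\emptyset$, $\widehat\omega\in\widehat\Omega$, $\varepsilon>0$, $\delta>0$, and*
$$f(\widehat\omega)<\inf_{\widehat\Omega}f+\varepsilon.\tag{1}$$

(i) *There are $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat x^*\in(X^*)^n$ such that the distance from $\hat x^*$ to the Clarke normal cone to $\widehat\Omega$ at $\hat x$ is less than $\varepsilon/\delta$, and*
$$\sum_{i=1}^nx_i^*=0,\qquad|||(x_1^*,\ldots,x_m^*)|||=1,\tag{2}$$
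$$\sum_{i=1}^m\langle x_i^*,x_n-x_i\rangle=f(\hat x).\tag{3}$$

(ii) *If $X$ is Asplund and $\tau\in(0,1)$, there are $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat x^*\in(X^*)^n$ satisfying (2), $\sum_{i=1}^m\langle x_i^*,x_n-x_i\rangle>\tau f(\hat x)$, and*
$$d\big(\hat x^*,N^F_{\widehat\Omega}(\hat x)\big)<\varepsilon/\delta.\tag{4}$$

For $p$-norms, this is the *unified separation theorem* of Zheng & Ng [21], which also recaptures approximate projection results; cf. [14]. The factor $\tau$ has been retained in later versions [4, 6], including the recent [7, Theorem 1.3]. It comes from the fuzzy sum rule, which computes the subgradient of $f$ and the normal to $\widehat\Omega$ at different points.

The difference is more than quantitative. For the maximum norm, (2) and (3) imply *complementary slackness*: $x_i^*=0$ whenever $i\le m$ and $\|x_i-x_n\|<f(\hat x)$. No $\tau<1$ gives this.

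**Definition 1.2** (Exact alignment). A collection $\{\Omega_1,\ldots,\Omega_n\}$ with empty intersection *admits exact alignment* if, for all $\widehat\omega\in\widehat\Omega$, $\varepsilon>0$ and $\delta>0$ satisfying (1), conditions (2), (3) and (4) hold with some $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat x^*\in(X^*)^n$.

The norm $\varphi^*$ is *strictly monotone* if $\varphi^*(\lambda)<\varphi^*(\mu)$ whenever $0\le\lambda\le\mu$ componentwise and $\lambda\ne\mu$. By a *convex cylinder* we mean a set $C_0+E$, where $E$ is a closed subspace of $X$ and $C_0$ is a closed convex subset of a finite-dimensional subspace $Y_0$ with $Y_0\cap E=\{0\}$. Closed affine subspaces and polyhedra are convex cylinders. If $\dim X<\infty$, so is every closed convex set.

Our main result is the following.

**Theorem 1.3.** *Let $\dim X\ge2$. Among the collections of $n$ closed sets with empty intersection:*

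(i) *all those in which $\Omega_n$ is a singleton admit exact alignment if and only if $\|\cdot\|$ is Fréchet smooth;*

(ii) *all those in which $\Omega_n$ is a convex cylinder admit exact alignment if and only if $\|\cdot\|$ is Fréchet smooth and $\varphi^*$ is strictly monotone;*

(iii) *all of them admit exact alignment if and only if $\|\cdot\|$ is Fréchet smooth and $\varphi^*$ is strictly convex.*

For the $p$-norms and $n\ge3$ sets in a Hilbert space, the three criteria become, respectively,
$$1\le p\le\infty,\qquad 1<p\le\infty,\qquad 1<p<\infty.$$

Sufficiency in (iii) is routine, as $f$ is then differentiable on $\widehat\Omega$. The substance of the theorem is sufficiency in (i) and (ii). There $f$ is nonsmooth and $\Omega_1,\ldots,\Omega_m$ are arbitrary, and we have to find points carrying suitable Fréchet normals exactly on the kinks of $f$. The proof relies on $\widehat\Omega$ being a Cartesian product, a fact that plays no role in the proof of Theorem 1.1. For convex last sets that are not cylinders, which exist only in infinite dimensions, we obtain the criterion in (ii) with a weaker bound in (4).

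Section 2 contains the tools. In Section 3, we prove separation statements with exact alignment. In Section 4, we show that the assumptions on the norms are necessary and complete the proof of Theorem 1.3.

## 2. Preliminaries

**Normal cones and subdifferentials.** We use standard notions; see [16]. A functional $x^*$ belongs to the *Fréchet subdifferential* $\partial^Fg(x)$ if $g(x)$ is finite and $g(x')\ge g(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|)$. The *Fréchet normal cone* is $N^F_\Omega(x):=\partial^Fi_\Omega(x)$, where $i_\Omega$ is the indicator function. In the convex case, we omit the superscript. By [6, Proposition 2.6], $N^F_{\widehat\Omega}(\hat x)=\prod_{i=1}^nN^F_{\Omega_i}(x_i)$.

The norm $\|\cdot\|$ is *Fréchet smooth* if it has a Fréchet derivative $j(x)$ at each $x\ne0$. Then $j$ is norm-to-norm continuous, and $X$ and $X^n$ are Asplund [18].

Since $f$ is a seminorm, if $f(\hat x)>0$, conditions (2) and (3) together say that $-\hat x^*\in\partial f(\hat x)$. Define the *residual*
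$$r(\hat x):=d\big(0,\partial f(\hat x)+N^F_{\widehat\Omega}(\hat x)\big),\qquad\hat x\in\widehat\Omega.$$
Thus, (2)–(4) hold with some $\hat x^*$ if and only if $r(\hat x)<\varepsilon/\delta$.

**Variational principle and minimax theorem.** Assertion (i) below is the Ekeland variational principle [9]. Assertion (ii) is its standard combination with the fuzzy sum rule [10]. Assertion (iii) is a case of the minimax theorem [19].

**Lemma 2.1.** *Let $g$ be a lower semicontinuous function on a complete metric space $Z$, $g(z_0)<\inf g+\varepsilon$, and $\delta>0$.*

(i) *There is a $z\in B_\delta(z_0)$ minimizing $g+(\varepsilon/\delta)d(\cdot,z)$.*

(ii) *If $Z$ is an Asplund space, there are $z\in B_\delta(z_0)$ and $z^*\in\partial^Fg(z)$ with $\|z^*\|<\varepsilon/\delta$.*

(iii) *Let $\Lambda\subset\mathbb R^m$ be compact and convex, $W$ be a convex subset of a normed space, and $\psi:\Lambda\times W\to\mathbb R$ be continuous, affine in the first variable and convex in the second. If $\max_\Lambda\psi(\cdot,w)\ge0$ for all $w\in W$, then $\psi(\lambda,\cdot)\ge0$ on $W$ for some $\lambda\in\Lambda$.*

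**Product norms.** Fix a $K>0$ such that $|||\hat z|||_+\le K\sum_{i=1}^n\|z_i\|$ in both $X^n$ and $(X^*)^n$. The dual of $|||\cdot|||_+$ is sign-symmetric, so by convexity
$$|||(\theta_1v_1^*,\ldots,\theta_nv_n^*)|||_+\le|||\hat v^*|||_+\quad\text{for all }\theta_1,\ldots,\theta_n\in[0,1].\tag{5}$$
Set $L:=\max_i\varphi(\mathbf e_i)$, where the $\mathbf e_i$ are the coordinate vectors, and $M:=L+1$. For $t\in\mathbb R^m_+\setminus\{0\}$, set $\Lambda(t):=\partial\varphi(t)\cap\mathbb R^m_+$. This is a compact convex subset of $[0,L]^m$, and the mapping $\Lambda$ is upper semicontinuous.

The next facts are elementary. The last one is a case of the duality between strict monotonicity and order smoothness; cf. [13].

**Lemma 2.2.** *Let $t\in\mathbb R^m_+\setminus\{0\}$.*

(i) *If $\zeta\in\mathbb R^m$ and $\zeta_i\ge0$ whenever $t_i=0$, then $\varphi'(t;\zeta)=\max_{\lambda\in\Lambda(t)}\langle\lambda,\zeta\rangle$. If $\lambda\in\Lambda(t)$ and $t_i=0$, then $\lambda$ stays in $\Lambda(t)$ when $\lambda_i$ is replaced by $0$.*

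(ii) *If $t_i=\|x_i-x_n\|$ and $b_i^*\in\partial\|\cdot\|(x_i-x_n)$ for $i\le m$, and $\lambda\in\Lambda(t)$, then*
$$\hat y^*:=\Big(\lambda_1b_1^*,\ldots,\lambda_mb_m^*,-\sum_{i=1}^m\lambda_ib_i^*\Big)\in\partial f(\hat x).\tag{6}$$

(iii) *The norm $\varphi^*$ is strictly monotone if and only if, for every $t\in\mathbb R^m_+\setminus\{0\}$ and $\lambda\in\Lambda(t)$, $t_i=0$ implies $\lambda_i=0$.*

*Proof.* The norm $\varphi^*$ is monotone, and $\partial\varphi(t)=\{\lambda\mid\varphi^*(\lambda)\le1,\ \langle\lambda,t\rangle=\varphi(t)\}$. Hence, if $\lambda\in\partial\varphi(t)$, then $\lambda_i\ge0$ when $t_i>0$, while $\lambda_i$ can be replaced by $|\lambda_i|$ or $0$ when $t_i=0$. This gives (i).

For (ii), note that $f(\hat u)\ge\sum_i\lambda_i\|u_i-u_n\|\ge\langle\hat y^*,\hat u\rangle$, with equalities at $\hat u=\hat x$.

If $\lambda\in\Lambda(t)$ and $t_i=0<\lambda_i$, then replacing $\lambda_i$ by $0$ preserves $\varphi^*(\lambda)=1$, so $\varphi^*$ is not strictly monotone. Conversely, let $0\le\lambda\le\mu$, $\lambda_i<\mu_i$ and $\varphi^*(\lambda)=\varphi^*(\mu)=1$. Take a nonzero $t\ge0$ with $\langle\lambda,t\rangle=\varphi(t)$. As $\langle\lambda,t\rangle\le\langle\mu,t\rangle\le\varphi(t)$, we get $\mu\in\Lambda(t)$ and $t_i=0<\mu_i$. ∎

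**Perturbations and paths.** The first of our two technical tools is a variation of the Borwein–Preiss construction [2], in which the centres are replaced by finite sets. For related results on simultaneous minimization, see [20].

**Lemma 2.3.** *Let $\|\cdot\|$ be Fréchet smooth, $S\subset X$ be nonempty, closed and bounded, and $\gamma>0$. Let $\mathcal F$ be a family of bounded continuous functions on $S$ that is totally bounded in the supremum norm. There is a function $p:S\to[0,\gamma]$ such that*

(i) *$F+p$ attains its minimum on $S$ for every $F\in\mathcal F$;*

(ii) *for each $x\in S$, there is a $p^*\in X^*$ with $\|p^*\|\le\gamma$ and $p(x')\le p(x)+\langle p^*,x'-x\rangle+o(\|x'-x\|)$ as $S\ni x'\to x$.*

*Proof.* Take $R\ge\max\{1,\operatorname{diam}S\}$ and a decreasing sequence $\varepsilon_k>0$ with $2R^2\sum_k\varepsilon_k\le\gamma$. Set $p_0:=0$. Given $p_{k-1}$, total boundedness provides a finite set $A_k\subset S$ containing a $2^{-k}\varepsilon_k$-minimizer of $F+p_{k-1}$ for every $F\in\mathcal F$. Set $p_k:=p_{k-1}+\varepsilon_kd(\cdot,A_k)^2$.

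These functions converge uniformly to a continuous $p:S\to[0,\gamma]$. Since $\inf(F+p_k)\le\inf(F+p_{k-1})+2^{-k}\varepsilon_k$, we have
$$\inf(F+p)\le\inf(F+p_{k-1})+2^{1-k}\varepsilon_k.$$
Any minimizing sequence $(x^l)$ for $F+p$ therefore satisfies $\limsup_ld(x^l,A_k)^2\le2^{1-k}$ for every $k$. It is totally bounded and so has a convergent subsequence. This proves (i).

Given $x\in S$, let $a_k$ be a point of $A_k$ nearest to $x$. The Fréchet differentiable function $\sum_k\varepsilon_k\|\cdot-a_k\|^2$ majorizes $p$ and agrees with it at $x$. Its derivative at $x$ serves as $p^*$. ∎

The second tool shows that approximately critical points fill a set of positive measure on some path. Let $J$ be a finite, possibly empty, set. Let $D\ni0$ be a closed convex subset of a finite-dimensional normed space, $c\in(0,1)$ and $T>0$. For $h\ge0$ and $z=(q,u)\in\mathbb R^J\times D$, set
$$Q_h:=[0,h]^J\times\{u'\in D\mid\|u'\|\le h\},$$
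$$R_h(z):=\{(q+hw,u')\mid w\in[c,1]^J,\ u'\in D,\ \|u'-u\|\le h\}.$$
A *path* on $[0,s_0]\subset[0,T]$ is a mapping $z(\cdot)$ with $z(0)=0$ and $z(s')\in R_{s'-s}(z(s))$ whenever $s\le s'$. Paths are uniformly Lipschitz and take values in $Q_T$. A path can be continued along the segment from $z(s_0)$ to any point of $R_h(z(s_0))$ with $h\le T-s_0$.

**Lemma 2.4.** *Let $G:Q_{2T}\to\mathbb R$ be Lipschitz, $\kappa>0$, and $G(z)>G(0)-\kappa T$ for all $z\in R_T(0)$. There is a path on $[0,T]$ such that, for all $s$ in a set of positive measure, the point $z=z(s)$ satisfies*
$$G(z')\ge G(z)-\kappa h\quad\text{for all sufficiently small }h>0\text{ and all }z'\in R_h(z).\tag{7}$$

The passage to open neighbourhoods in the proof is borrowed from the theory of sets of zero width of Alberti, Csörnyei & Preiss [1]; see also [15, Section 3].

*Proof.* Let $Z_k$ consist of the points $z\in Q_T$ for which the inequality in (7) holds for all $h\in(0,T/k)$ and $z'\in R_h(z)$. This set is compact. Indeed, if $Z_k\ni(q^l,u^l)\to(q,u)$ and $(q+hw,u')\in R_h(q,u)$, one can use $h+\|u^l-u\|$, $w$ and $u'$ at $(q^l,u^l)$ and pass to the limit.

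Suppose that every path on $[0,T]$ spends zero time in each $Z_k$. Set $\beta:=\min_{R_T(0)}G-G(0)+\kappa T>0$. Choose $\Gamma>\kappa$ so that $G(z')-G(z)\le(\Gamma-\kappa)h$ whenever $z,z'\in Q_{2T}$ and $z'\in R_h(z)$.

Each $Z_k$ has an open neighbourhood $U_k$ in which every path on $[0,T]$ spends time less than $2^{-k}\beta/\Gamma$. Otherwise, there are paths $z^l$ lying within $1/l$ of $Z_k$ on sets of times $\Theta_l$ of measure at least $2^{-k}\beta/\Gamma$. By the Arzelà–Ascoli theorem, we may assume that they converge uniformly to a path. That path lies in $Z_k$ on $\limsup_l\Theta_l$, which has positive measure, a contradiction.

Set $U:=\bigcup_kU_k$. Consider the paths, on intervals $[0,s_0]\subset[0,T]$, that satisfy
$$G(z(s_0))\le G(0)-\kappa s_0+\Gamma\operatorname{meas}\{s\mid z(s)\in U\}.\tag{8}$$
Order them by extension. By continuity, every chain has an upper bound, so there is a maximal path.

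Suppose that $s_0<T$ for this path. If $z(s_0)\in U$, a short continuation within $U$ preserves (8) by the choice of $\Gamma$. If $z(s_0)\notin U$, then (7) fails at $z(s_0)$, and a short segment violating it again preserves (8). Hence $s_0=T$. Now (8) gives $G(z(T))<G(0)-\kappa T+\beta$, contrary to the definition of $\beta$. ∎

## 3. Generalized separation with exact alignment

**Theorem 3.1.** *Let $\|\cdot\|$ be Fréchet smooth, $\bigcap_{i=1}^n\Omega_i=\emptyset$, $\widehat\omega\in\widehat\Omega$, $\varepsilon>0$, $\delta>0$, and let (1) hold. Suppose that either*

(A) *$\Omega_n$ is a singleton, or*

(B) *$\varphi^*$ is strictly monotone and, for each $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$, the set $\Omega_n$ coincides near $x_n$ with a convex cylinder.*

*Then (2), (3) and (4) hold with some $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat x^*\in(X^*)^n$.*

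The idea is to treat the distances $\|x_i-x_n\|$ as parameters and force them to vary along a path. As is classical (see, e.g., [3]), differentiability of a value function produces normals. Here it does so at almost every point of the path, for all the sets at once. Lemma 2.4 lets us choose such a point that is also approximately critical.

*Proof.* By Lemma 2.1(ii), there are $\hat x^\circ\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat v^*$ with
$$-\hat v^*\in\partial^F(f+i_{\widehat\Omega})(\hat x^\circ),\qquad|||\hat v^*|||_+<\varepsilon/\delta.$$
It suffices to find, for any given $\eta\in(0,1)$, a point $\hat x\in\widehat\Omega$ with
$$\max_i\|x_i-x_i^\circ\|<\eta,\qquad r(\hat x)\le|||\hat v^*|||_++3nK\eta.\tag{9}$$

Translating all the sets, we assume that $x_n^\circ=0$. Let $C=C_0+E$ be a convex cylinder coinciding with $\Omega_n$ near $0$. In case (A), $C=\{0\}$. Set $I_0:=\{i\le m\mid x_i^\circ=0\}$. Let $a_i^*:=0$ for $i\in I_0$ and $a_i^*:=j(x_i^\circ)$ for the other $i\le m$. Finally, set
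$$\ell_\lambda^*:=v_n^*-\sum_{i=1}^m\lambda_ia_i^*\qquad(\lambda\in\mathbb R^m).$$
We proceed through six claims.

**Claim 1.** *There are a finite-dimensional subspace $Y$ and a number $\chi\ge1$ with the following property. If $u\in D:=C\cap Y$, $\lambda\in\mathbb R^m$, $\alpha\ge0$, and $\langle\ell^*_\lambda,u'-u\rangle\ge-\alpha\|u'-u\|$ for all $u'\in D$, then $d(-\ell_\lambda^*,N_C(u))\le\chi\alpha$.*

Let $E_1$ be the common kernel in $E$ of $a_1^*,\ldots,a_m^*,v_n^*$. Write $E=E_0\oplus E_1$ and set $Y:=Y_0+E_0$. The projection $\Pi:Y\oplus E_1\to Y$ has finite rank and closed kernel, so it is bounded. It maps $C$ into $D$ and does not change the values of $\ell_\lambda^*$. Hence, for all $u'\in C$,
$$\langle\ell^*_\lambda,u'-u\rangle=\langle\ell^*_\lambda,\Pi u'-u\rangle\ge-\alpha\|\Pi\|\,\|u'-u\|.$$
The convex sum rule gives the claim with $\chi:=\max\{1,\|\Pi\|\}$. ◁

Set
$$c:=\frac{\eta}{8mM\chi},\qquad\xi:=c^2,$$
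and note that $(M+3)\xi<\eta$ and $mM\xi<\eta$. For $i\in\{1,\ldots,m\}\setminus I_0$, call a number $\sigma$ *admissible* at $x\in\Omega_i$ if
$$d\big(-\sigma a_i^*-v_i^*,N^F_{\Omega_i}(x)\big)<\eta.$$
Let $I_1$ consist of those of these indices for which $M$ is admissible at some point of every neighbourhood of $x_i^\circ$. Set $J:=\{1,\ldots,m\}\setminus(I_0\cup I_1)$.

Choose $\rho\in(0,\eta)$ so small that the following conditions hold:

(a) for $i\in I_1\cup J$, we have $\|x_i^\circ\|>2\rho$, and $\|j(x)-a_i^*\|\le\xi$ on $\overline B_{2\rho}(x_i^\circ)$;

(b) for $i\in J$, the number $M$ is not admissible at any point of $S_i:=\Omega_i\cap\overline B_\rho(x_i^\circ)$;

(c) $f(\hat x)+\langle\hat v^*,\hat x-\hat x^\circ\rangle\ge f(\hat x^\circ)-\xi\sum_i\|x_i-x_i^\circ\|$ for all $\hat x\in\widehat\Omega$ with $\max_i\|x_i-x_i^\circ\|\le\rho$;

(d) $\Omega_n\cap\overline B_\rho(0)=C\cap\overline B_\rho(0)$;

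(e) in case (B), $\lambda_i\le\xi$ whenever $i\in I_0$, $\lambda\in\Lambda(t)$ and $\max_k\big|t_k-\|x_k^\circ\|\big|\le2\rho$.

Condition (e) can be met by Lemma 2.2(iii) and the upper semicontinuity of $\Lambda$. Next choose $T>0$ and $\gamma>0$ with
$$11MT<\xi\rho,\qquad\gamma\sum_{i=1}^m(\|v_i^*\|+M+3)<\xi T.\tag{10}$$
In particular, $2T<\rho$ and $\gamma<\min\{\xi,T\}$.

Some coordinates of $\hat x$ are now fixed for good. For $i\in I_0$, set $x_i:=0$. For $i\in I_1$, choose $x_i\in\Omega_i\cap B_\gamma(x_i^\circ)$ at which $\sigma_i:=M$ is admissible.

For $i\in J$, $x\in S_i$ and $(q,u)\in Q_{2T}$, define
$$g_i(x,u):=\|x_i^\circ\|-\langle a_i^*,u\rangle-\|x-u\|,$$
$$P_i(x):=\langle v_i^*,x-x_i^\circ\rangle+2\xi\sqrt{\|x-x_i^\circ\|^2+\gamma^2}+p_i(x),$$
$$V_i(q_i,u):=\min_{x\in S_i}\big\{M|g_i(x,u)-q_i|+P_i(x)\big\}.\tag{11}$$
Here $p_i:S_i\to[0,\gamma]$ is given by Lemma 2.3 and ensures that the minimum is attained for all $(q,u)\in Q_{2T}$. The lemma applies because $Q_{2T}$ is compact and, by (a), $g_i(x,\cdot)$ is $\xi$-Lipschitz.

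The function $V_i$ is $M$-Lipschitz in $q_i$ and $M\xi$-Lipschitz in $u$. For each $x\in S_i$, there is a $p^*$ with
$$\|p^*\|\le3\xi,\qquad P_i(x')\le P_i(x)+\langle v_i^*+p^*,x'-x\rangle+o(\|x'-x\|).\tag{12}$$

Set $t_i(q,u):=\|x_i^\circ\|-\langle a_i^*,u\rangle-q_i>0$ for $i\in J$, and $t_i(q,u):=\|x_i-u\|$ for $i\in I_0\cup I_1$. Consider the Lipschitz function
$$G(q,u):=\varphi(t(q,u))+\langle v_n^*,u\rangle+\sum_{i\in J}V_i(q_i,u)$$
on $Q_{2T}$. For $i\in J$, we have
$$g_i(x,u)-q_i=t_i(q,u)-\|x-u\|.\tag{13}$$

**Claim 2.** *All minimizers in (11) lie in the open ball $B_\rho(x_i^\circ)$, and $G(z)>G(0)-2\xi T$ for all $z\in R_T(0)$.*

Varying only the $i$th coordinate in (c), we obtain
$$M|g_i(x,0)|+P_i(x)\ge\xi\|x-x_i^\circ\|\qquad(x\in S_i).$$
At $x=x_i^\circ$, the left-hand side is at most $3\gamma$. Passing from the parameters $(0,0)$ to $(q_i,u)$ changes the minimized expression by at most $4MT$. Thus, any minimizer $x$ satisfies $\xi\|x-x_i^\circ\|\le8MT+3\gamma<\xi\rho$.

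Let $z=(q,u)\in R_T(0)$. Complete the fixed coordinates to a point $\hat x\in\widehat\Omega$ by minimizers in (11) and $x_n:=u$. By (13), the inequality $M\ge L$, and (c),
$$\begin{aligned}G(z)&\ge f(\hat x)+\langle v_n^*,u\rangle+\sum_{i\in J}\big(\langle v_i^*,x_i-x_i^\circ\rangle+2\xi\|x_i-x_i^\circ\|\big)\\&\ge f(\hat x^\circ)-\xi T-\gamma\sum_{i\in I_1}(\|v_i^*\|+1).\end{aligned}$$
Also, $G(0)\le f(\hat x^\circ)+|I_1|L\gamma+3|J|\gamma$. The claim follows from (10). ◁

Apply Lemma 2.4 with $\kappa:=2\xi$. The resulting path $z(\cdot)=(q(\cdot),u(\cdot))$ and the functions $H_i:=V_i(q_i(\cdot),u(\cdot))$ are Lipschitz. We can therefore fix an $s\in(0,T)$ at which they are all differentiable and (7) holds.

From now on, $q$, $u$, $\dot q$, $\dot u$ and $\dot H_i$ denote the values at $s$. Thus, $\dot q\in[c,1]^J$ and $\|\dot u\|\le1$. For $i\in J$, let $x_i$ be a minimizer in (11), and set $x_n:=u$ and $t:=t(q,u)$. This completes the definition of $\hat x\in\widehat\Omega$, which satisfies the first inequality in (9). Choose $b_i^*\in\partial\|\cdot\|(x_i-u)$ for $i\le m$. By (a), $\|b_i^*-a_i^*\|\le\xi$ for $i\in I_1\cup J$.

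**Claim 3.** *$g_i(x_i,u)=q_i$ for all $i\in J$. Consequently, $t_i=\|x_i-x_n\|$ for all $i\le m$, and $t\ne0$.*

Suppose that $g_i(x_i,u)<q_i$. By Claim 2, $x_i$ is a local minimizer of $M\|\cdot-u\|+P_i$ on $\Omega_i$. Then (12) gives $-Mb_i^*-v_i^*-p^*\in N^F_{\Omega_i}(x_i)$. Since $(M+3)\xi<\eta$, the number $M$ is admissible at $x_i$, contrary to (b).

Suppose that $g_i(x_i,u)>q_i$. Then $V_i(q_i+h,u)\le V_i(q_i,u)-Mh$ for small $h>0$. Use (7) with $u'=u$, $w_i=1$, and $w_k=c$ for $k\ne i$. The term $\varphi(t(q,u))$ does not increase under this change. Hence $-M+mMc\ge-2\xi$, which is false by the choice of $c$.

The second assertion follows from (13) and $\bigcap_i\Omega_i=\emptyset$. ◁

**Claim 4.** *For each $i\in J$, there is a number $\sigma_i\in[-M,M]$, admissible at $x_i$, such that, as $h\downarrow0$,*
$$V_i(q_i+hw_i,u')\le V_i(q_i,u)+h(\sigma_iw_i+3Mc)+o(h)\tag{14}$$
*whenever $w_i\in[c,1]$, $u'\in D$ and $\|u'-u\|\le h$.*

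Set
$$\mu_i:=\dot q_i-\langle b_i^*-a_i^*,\dot u\rangle\ge c-\xi>0,\qquad\sigma_i:=\dot H_i/\mu_i.$$
By Claim 3, $H_i(s)=P_i(x_i)$ and
$$g_i(x,u(s'))-q_i(s')=-\langle b_i^*,x-x_i\rangle-\mu_i(s'-s)+o(\|x-x_i\|+|s'-s|).$$
Moreover, for $x\in\Omega_i$ near $x_i$,
$$H_i(s')\le M|g_i(x,u(s'))-q_i(s')|+P_i(x).$$

Taking $x=x_i$ and letting $s'\to s$ from both sides gives $|\sigma_i|\le M$. Taking instead $s':=s-\langle b_i^*,x-x_i\rangle/\mu_i$ gives
$$P_i(x_i)-\sigma_i\langle b_i^*,x-x_i\rangle\le P_i(x)+o(\|x-x_i\|).$$
By (12), $-\sigma_ib_i^*-v_i^*-p^*\in N^F_{\Omega_i}(x_i)$, so $\sigma_i$ is admissible.

To prove (14), take $s':=s+hw_i/\dot q_i$. Then $q_i(s')=q_i+hw_i+o(h)$ and $\|u(s')-u'\|\le2h/c$. The Lipschitz properties of $V_i$ yield
$$V_i(q_i+hw_i,u')\le H_i(s)+hw_i\dot H_i/\dot q_i+2Mch+o(h).$$
It remains to observe that $|\dot H_i/\dot q_i-\sigma_i|=|\sigma_i|\,|\mu_i-\dot q_i|/\dot q_i\le M\xi/c=Mc$. ◁

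**Claim 5.** *There is a $\lambda\in\Lambda(t)$ such that*
$$\lambda_i\le\xi\ \ (i\in I_0),\qquad\lambda_i\le\sigma_i+\eta\ \ (i\in I_1\cup J),\qquad d(-\ell^*_\lambda,N_C(u))\le\eta.$$

Let $w\in[c,1]^J$, and let $y\in\mathbb R_+(D-u)$ with $\|y\|\le1$. Denote by $\zeta$ the right derivative of $h\mapsto t(q+hw,u+hy)$ at $0$. Its components are as follows.

- For $i\in J$, $\zeta_i=-w_i-\langle a_i^*,y\rangle$.
- For $i\in I_1$, $\zeta_i=-\langle b_i^*,y\rangle\le-\langle a_i^*,y\rangle+\xi$.
- For $i\in I_0$, $\zeta_i\le\|y\|$, and $\zeta_i\ge0$ if $t_i=0$. Here $\lambda_i\zeta_i\le\xi$ for all $\lambda\in\Lambda(t)$, by (e) in case (B) and because $y=0$ in case (A).

Combining (7), (14) and Lemma 2.2(i), we obtain
$$\max_{\lambda\in\Lambda(t)}\Big\{\sum_{i\in J}(\sigma_i-\lambda_i)w_i+\langle\ell^*_\lambda,y\rangle\Big\}\ge-2\xi-3mMc\ge-4mMc.$$
By Lemma 2.1(iii), one $\lambda\in\Lambda(t)$ serves all pairs $(w,y)$.

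Since $|\sigma_i-\lambda_i|\le2M$, the terms with $w_i=c$ contribute at most $2mMc$ in total. Taking all $w_i=c$ gives $\langle\ell^*_\lambda,y\rangle\ge-6mMc$, and Claim 1 yields the last required inequality. Taking $y=0$, $w_i=1$, and $w_k=c$ for $k\ne i$ gives $\lambda_i\le\sigma_i+6mMc\le\sigma_i+\eta$ for $i\in J$. For $i\in I_1$, we have $\lambda_i\le L<\sigma_i$.

For $i\in I_0$, use (e) in case (B). In case (A), $t_i=0$, and we replace $\lambda_i$ by $0$. This keeps $\lambda$ in $\Lambda(t)$ and does not affect $\ell^*_\lambda$. ◁

**Claim 6.** *The second inequality in (9) holds.*

By Claim 3, formula (6) defines a subgradient $\hat y^*\in\partial f(\hat x)$. We check that
$$d\big(-y_i^*-\theta_iv_i^*,N^F_{\Omega_i}(x_i)\big)\le3\eta\qquad(i=1,\ldots,n)\tag{15}$$
for suitable $\theta_i\in[0,1]$.

- For $i\in I_0$, take $\theta_i:=0$.
- For $i\in I_1\cup J$, we have $0\le\lambda_i\le\sigma_i+\eta$, so there is a $\theta_i\in[0,1]$ with $|\lambda_i-\theta_i\sigma_i|\le\eta$. Then $\|y_i^*-\theta_i\sigma_ia_i^*\|\le M\xi+\eta\le2\eta$. Now (15) follows because $\sigma_i$ is admissible and $N^F_{\Omega_i}(x_i)$ is a cone.
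- For $i=n$, take $\theta_n:=1$. Then $\|y_n^*+v_n^*-\ell^*_\lambda\|\le mM\xi<\eta$, and $N^F_{\Omega_n}(u)=N_C(u)$ by (d). Now (15) follows from Claim 5.

The claim follows from (15) and (5). ∎

The local form of generalized separation in [6, Corollary 3.2] has a ball as its last set. Hence none of the given sets needs to be convex in the next statement.

**Corollary 3.2.** *Let $\|\cdot\|$ be Fréchet smooth. Equip $X^n$ with the norm $|||\hat u|||:=\psi(\|u_1\|,\ldots,\|u_n\|)$, where $\psi$ is a monotone norm on $\mathbb R^n$ with strictly monotone dual, e.g., the maximum norm. Let $\widehat\omega\in\widehat\Omega$, $\bar x\in X$ and $\varepsilon,\delta,\rho>0$. Suppose that $\bigcap_{i=1}^n\Omega_i\cap\overline B_\rho(\bar x)=\emptyset$ and*
$$|||(\omega_1-\bar x,\ldots,\omega_n-\bar x)|||<\inf_{\hat u\in\widehat\Omega,\ u_0\in B_\rho(\bar x)}|||(u_1-u_0,\ldots,u_n-u_0)|||+\varepsilon.$$
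*Then there are $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$, $x_0\in B_\rho(\bar x)$ and $\hat x^*$ with $|||\hat x^*|||=1$ such that*
$$\delta\,d\big(\hat x^*,N^F_{\widehat\Omega}(\hat x)\big)+\rho\Big\|\sum_{i=1}^nx_i^*\Big\|<\varepsilon,\qquad\sum_{i=1}^n\langle x_i^*,x_0-x_i\rangle=|||(x_0-x_1,\ldots,x_0-x_n)|||.$$

*Proof.* We use the reduction from [6]. Add $\Omega_{n+1}:=\overline B_\rho(\bar x)$ and $\omega_{n+1}:=\bar x$. Equip $X^{n+1}$ with the sign-symmetric norm $\max\{|||\hat u|||,(\delta/\rho)\|u_{n+1}\|\}$, whose dual is $|||\hat u^*|||+(\rho/\delta)\|u_{n+1}^*\|$.

Points of $B_\delta(\widehat\omega,\bar x)$ have their last coordinate in the open ball $B_\rho(\bar x)$. There $\Omega_{n+1}$ coincides locally with the cylinder $X$ and has trivial normal cone. Apply Theorem 3.1(B) to the $n+1$ sets. ∎

In spaces with Fréchet smooth norms, Corollary 3.2 sharpens [6, Corollary 3.2(ii)] and [7, Theorem 1.3(ii)].

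For an arbitrary convex last set, exact alignment persists with a weaker estimate.

**Proposition 3.3.** *Let $\|\cdot\|$ be Fréchet smooth and $\varphi^*$ be strictly monotone. There is a constant $K'$, depending only on the norms, with the following property. If $\Omega_n$ is convex, $\bigcap_{i=1}^n\Omega_i=\emptyset$, $\widehat\omega\in\widehat\Omega$, $\delta>0$ and (1) holds, then $r(\hat x)\le K'\sqrt{\varepsilon/\delta}$ for some $\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$.*

*Proof.* Set $\beta:=\sqrt{K\varepsilon/\delta}$. As $r$ is bounded by the Lipschitz constant of $f$, we may assume that $\beta\le1$. By Lemma 2.1(i), there is a point $\hat x^\circ\in\widehat\Omega\cap B_\delta(\widehat\omega)$ minimizing $F(\hat u):=f(\hat u)+\beta^2\sum_i\|u_i-x_i^\circ\|$ on $\widehat\Omega$. Assume that $x_n^\circ=0$, and define $I_0$ and $a_i^*$ as before.

Let $I_1$ now consist of those $i\in\{1,\ldots,m\}\setminus I_0$ for which every neighbourhood of $x_i^\circ$ contains an $x_i\in\Omega_i$ with $d(-a_i^*,N^F_{\Omega_i}(x_i))<3\beta$. Let $J$ consist of the remaining indices $i\le m$. Given $\gamma>0$, fix such points $x_i\in B_\gamma(x_i^\circ)$ for $i\in I_1$, and set $x_i:=0$ for $i\in I_0$.

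Let $\widehat\Omega'$ be the part of $\widehat\Omega$ with these coordinates fixed. Its point whose other coordinates are those of $\hat x^\circ$ minimizes $F$ up to $O(\gamma)$. By Lemma 2.1(i), there is an $\hat x\in\widehat\Omega'$, tending to $\hat x^\circ$ as $\gamma\to0$, such that
$$f(\hat u)\ge f(\hat x)-2\beta^2\sum_i\|u_i-x_i\|\qquad(\hat u\in\widehat\Omega').\tag{16}$$
Let $t$ and $b_i^*$ be as in Lemma 2.2(ii). For small $\gamma$, we have $\hat x\in B_\delta(\widehat\omega)$ and

- $\|b_i^*-a_i^*\|<\beta$ for $i\in I_1\cup J$;
- $\sum_{i\in I_0}\lambda_i\le\beta^2$ for all $\lambda\in\Lambda(t)$;
- $d(-b_i^*,N^F_{\Omega_i}(x))>2\beta$ for $i\in J$ and all $x\in\Omega_i$ near $x_i$.

For $i\in J$ and every small $h>0$, there is a $u_i\in\Omega_i\cap\overline B_{h/\beta}(x_i)$ with $\langle b_i^*,u_i-x_i\rangle\le-h$. Otherwise, apply Lemma 2.1(ii) to $b_i^*$ plus the indicator function of this intersection, with $2h$ and $h/\beta$ in place of $\varepsilon$ and $\delta$. This contradicts the last property in the list.

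Given $w\in\mathbb R_+^J$ and $y\in\mathbb R_+(\Omega_n-x_n)$, insert into (16) the points $u_i$ corresponding to $hw_i$ (with $u_i:=x_i$ if $w_i=0$) and $u_n:=x_n+hy$. Letting $h\downarrow0$ and using the monotonicity of $\varphi$ and Lemma 2.2(i), we get
$$\max_{\lambda\in\Lambda(t)}\Big\{\sum_{i\in J}(2\beta-\lambda_i)w_i-\sum_{i\in I_1\cup J}\lambda_i\langle b_i^*,y\rangle+3\beta^2\|y\|\Big\}\ge0.$$
By Lemma 2.1(iii), one $\lambda$ serves all $(w,y)$. Thus, $\lambda_i\le2\beta$ for $i\in J$, and $d\big(\sum_{i\in I_1\cup J}\lambda_ib_i^*,N_{\Omega_n}(x_n)\big)\le3\beta^2$. The subgradient (6) then satisfies $d(-y_i^*,N^F_{\Omega_i}(x_i))\le4M\beta$ for all $i$. Hence $r(\hat x)\le4nKM\beta$. ∎

*Remark 1.* We do not know whether the bound $\varepsilon/\delta$ holds in Proposition 3.3 for all closed convex $\Omega_n$ in infinite dimensions. The cylinder assumption enters the proof of Theorem 3.1 only through Claim 1, which supplies the compactness needed in Lemma 2.4.

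## 4. Necessity of the assumptions

Call a collection with empty intersection *obstructed* if $f$ attains its minimum on $\widehat\Omega$ at a point $\widehat\omega$ and $r$ is bounded away from zero on $\widehat\Omega\cap B_\delta(\widehat\omega)$ for some $\delta>0$. Then (1) holds for every $\varepsilon>0$. Hence the collection does not admit exact alignment, even if $\varepsilon/\delta$ in (4) is replaced by any quantity tending to $0$ with $\varepsilon$.

**Lemma 4.1.** *Let $\widehat\Omega$ be star-shaped about $\widehat\omega$, with $f(\widehat\omega)>0$. Suppose that $f(\hat x)\ge f(\widehat\omega)+\alpha|||\hat x-\widehat\omega|||_+$ on $\widehat\Omega$ for some $\alpha>0$, while $f(\hat z)<f(\widehat\omega)$ for some $\hat z\in\operatorname{conv}\widehat\Omega$. Then the collection is obstructed.*

*Proof.* Since $f>0$ on $\widehat\Omega$, the sets have empty intersection. Let $\hat x\in\widehat\Omega$, $\hat y^*\in\partial f(\hat x)$ and $\hat u^*\in N^F_{\widehat\Omega}(\hat x)$.

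If $\hat x\ne\widehat\omega$, star-shapedness gives $\langle\hat u^*,\hat x-\widehat\omega\rangle\ge0$. So $\langle\hat y^*+\hat u^*,\hat x-\widehat\omega\rangle\ge f(\hat x)-f(\widehat\omega)$, and $r(\hat x)\ge\alpha$.

If $\hat x=\widehat\omega$, then $\hat u^*$ is nonpositive on $\widehat\Omega-\widehat\omega$, and hence on its convex hull. So $\langle\hat y^*+\hat u^*,\hat z-\widehat\omega\rangle\le f(\hat z)-f(\widehat\omega)<0$, and $r(\widehat\omega)>0$. ∎

**Proposition 4.2.** *Let $\dim X\ge2$.*

(i) *If $\|\cdot\|$ is not Fréchet smooth, there is an obstructed collection in which $\Omega_n$ is a singleton.*

(ii) *If $\|\cdot\|$ is Fréchet smooth and $\varphi^*$ is not strictly monotone, there is an obstructed collection in which $\Omega_n$ is a segment.*

(iii) *If $\|\cdot\|$ is Fréchet smooth and $\varphi^*$ is strictly monotone but not strictly convex, there is an obstructed collection in which $\Omega_n$ is a union of two segments.*

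*Proof.* (i) By the standard criterion for Fréchet differentiability of convex functions [18], there are a unit vector $e$, a number $\beta\in(0,1)$ and nonzero $h_k\to0$ with
$$\|e+h_k\|+\|e-h_k\|-2\ge3\beta\|h_k\|.$$
We use this roughness to suppress Fréchet normals, in the spirit of [11]. Set $\nu(x):=d(x,\mathbb Re)$ and $g:=\|\cdot\|-\beta\nu$. The function $g$ is positively homogeneous and $2$-Lipschitz. Take
$$\Omega_1:=\{x\mid g(x)\ge1\},\qquad\Omega_2=\ldots=\Omega_n:=\{0\}.$$
On $\widehat\Omega$, the function $f(\hat x)=\varphi(\mathbf e_1)\|x_1\|$ is minimal at $x_1=e$. It suffices to show that $\|b^*+x^*\|\ge\beta/14$ whenever $x\in\Omega_1\cap B_{1/4}(e)$, $b^*\in\partial\|\cdot\|(x)$ and $x^*\in N^F_{\Omega_1}(x)$. If $g(x)>1$, this is clear, since $x^*=0$.

Let $g(x)=1$ and $x\ne e$. Then $\nu_0:=\nu(x)\in(0,1/4)$. Choose $y\in x+\mathbb Re$ with $\|y\|=\nu_0$. For $s\in(0,1)$, we have $\nu(x-sy)=(1-s)\nu_0$ and $|g(x-sy)-1|\le2s\nu_0\le s/2$. The point $x_s:=(x-sy)/g(x-sy)\in\Omega_1$ therefore satisfies
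$$\|x_s-x\|\le7s\nu_0,\qquad\|x_s\|\le1+\beta\nu_0\frac{1-s}{1-s/2}\le\|x\|-\frac{\beta\nu_0s}{2}.$$
Hence $\langle b^*+x^*,x_s-x\rangle\le-\beta\nu_0s/2+o(s)$, which gives the required bound.

Let $x=e$. The points $x_k^\pm:=(e\pm h_k)/g(e\pm h_k)\in\Omega_1$ satisfy $x_k^\pm-e=O(\|h_k\|)$ and
$$x_k^++x_k^--2e=-\Delta_ke+O(\|h_k\|^2),\qquad\Delta_k:=g(e+h_k)+g(e-h_k)-2\ge\beta\|h_k\|.$$
Thus $-\Delta_k\langle x^*,e\rangle\le o(\|h_k\|)$. It follows that $\langle x^*,e\rangle\ge0$, and so $\langle b^*+x^*,e\rangle\ge1$.

In the remaining parts, $e$ and $e'$ are unit vectors with $\langle j(e),e'\rangle=0$. Note that
$$|\alpha|\le\|\alpha e+\alpha'e'\|,\qquad|\alpha'|\le2\|\alpha e+\alpha'e'\|\qquad(\alpha,\alpha'\in\mathbb R).\tag{17}$$

(ii) By Lemma 2.2(iii), there is a nonzero $t\ge0$ for which
$$I:=\{i\mid t_i=0\text{ and }\lambda_i>0\text{ for some }\lambda\in\Lambda(t)\}\ne\emptyset.$$
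By averaging, choose a $\lambda\in\Lambda(t)$ that is positive on $I$. For $\theta\in(0,1)$, set $y:=e'+\theta e$ and
$$\Omega_n:=[0,y],\qquad\Omega_i:=[0,y+e]\cup[0,y-e]\ \ (i\in I),\qquad\Omega_i:=\{t_ie\}\ \ (i\le m,\ i\notin I).$$
Set $\widehat\omega:=(t_1e,\ldots,t_me,0)$.

Let $\hat x\in\widehat\Omega$, with $x_n=sy$ and $x_i=s_i(y\pm e)$ for $i\in I$. By (17), $|s_i-s|\le2\|x_i-x_n\|$ and $s_i\le3\|x_i-x_n\|$, so $\|x_i-x_n\|\ge(s_i+s)/8$. For the other $i\le m$, we have $\|x_i-x_n\|\ge t_i-\theta s$. Therefore
$$f(\hat x)\ge\sum_{i=1}^m\lambda_i\|x_i-x_n\|\ge f(\widehat\omega)-mL\theta s+\frac18\sum_{i\in I}\lambda_i(s_i+s).$$
For small $\theta$, this gives the growth condition in Lemma 4.1.

Now replace the coordinates of $\widehat\omega$ with indices in $I\cup\{n\}$ by $sy$, $s\in[0,1]$. The resulting point lies in $\operatorname{conv}\widehat\Omega$. By Lemma 2.2(i) and the definition of $I$, the right derivative of $f$ with respect to $s$ at $0$ equals
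$$-\theta\min_{\mu\in\Lambda(t)}\sum_{i:\,t_i>0}\mu_i<0.$$
Thus, Lemma 4.1 applies.

(iii) The norm $\varphi$ fails to be differentiable at some $t\ne0$, and by symmetry we may take $t\ge0$. By Lemma 2.2(iii) and the symmetry of $\varphi^*$, all elements of $\partial\varphi(t)$ vanish where $t$ does. So $\Lambda(t)=\partial\varphi(t)$ is not a singleton.

Distinct elements of $\Lambda(t)$ are not proportional, as they take the same positive value at $t$. Hence there are an index $l$ and a number $\theta$ such that $\lambda_l-\theta\sum_i\lambda_i$ takes both signs on $\Lambda(t)$.

Set $\omega_l:=t_le'$, $\omega_i:=t_ie$ for the other $i\le m$, and $\omega_n:=0$. The convex function $g(u):=f(\omega_1,\ldots,\omega_m,u)$ satisfies
$$g'(0;y)=\max_{\lambda\in\Lambda(t)}\Big\{-\lambda_l\langle j(e'),y\rangle-\sum_{i\ne l}\lambda_i\langle j(e),y\rangle\Big\}.$$
The functionals $j(e')$ and $j(e)$ are linearly independent. Choose $y_0$ at which both equal $1$, and $y_1$ at which they equal $1-\theta$ and $-\theta$, respectively. Then $g'(0;y_0)<0$ and $g'(0;\pm y_1)>0$. For a small $\beta>0$, we still have $g'(0;\beta y_0\pm y_1)>0$. Lemma 4.1 now applies to
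$$\Omega_i:=\{\omega_i\}\ \ (i\le m),\qquad\Omega_n:=[0,\beta y_0+y_1]\cup[0,\beta y_0-y_1].\qquad∎$$

*Proof of Theorem 1.3.* Necessity in all three assertions follows from Proposition 4.2. Sufficiency in (i) and (ii) follows from Theorem 3.1.

In (iii), strict convexity of $\varphi^*$ makes $\varphi$ differentiable away from $0$ (see, e.g., [8]), and its $i$th partial derivative vanishes where $t_i=0$. Hence $f$ is Fréchet differentiable wherever it is positive. On $\widehat\Omega$, we therefore have $\partial^F(f+i_{\widehat\Omega})=\partial f+N^F_{\widehat\Omega}$, and Lemma 2.1(ii) completes the proof. ∎

*Remark 2.* By Proposition 4.2(i) and (ii), the assumptions on $\|\cdot\|$ and $\varphi$ in Proposition 3.3 are also necessary when $\dim X\ge2$.

**Example 4.3.** Let $X$ be the Euclidean plane and $\varphi$ be the maximum norm. Take
$$\Omega_1:=\{(1,0)\},\qquad\Omega_2:=\{(0,1)\},\qquad\Omega_3:=[0,(2,-1)]\cup[0,(-1,2)].$$
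Lemma 4.1 applies with $\omega_3=0$ and $z_3=(1/2,1/2)$. Thus, $\tau=1$ is impossible in the maximum-norm theorem of Zheng & Ng already for three compact planar sets. By Theorem 3.1, it becomes possible as soon as $\Omega_3$ is convex, whatever the closed sets $\Omega_1$ and $\Omega_2$ are.

The last example shows that the sign-symmetry of $|||\cdot|||_+$, which is irrelevant in Theorem 1.1, cannot be dropped in Theorem 3.1.

**Example 4.4.** Let $X$ be the Euclidean plane, $n=3$, and $\varphi$ be the sum norm. Fix a unit vector $e$, and let $y_\pm$ be the two unit vectors with $\langle e,y_\pm\rangle=1/4$. Set
$$\Omega_1:=\mathbb R_+y_+\cup\mathbb R_+y_-,\qquad\Omega_2:=[1,\infty)e,\qquad\Omega_3:=\{0\},$$
$$|||\hat u|||_+:=|\langle e,2u_1+u_2\rangle|+\tfrac16\max_i\|u_i\|.$$
Condition (1) holds for $\widehat\omega:=(0,2e,0)$ and $\varepsilon:=3/2$. Take $\delta:=1$.

Suppose that $\hat x\in\widehat\Omega\cap B_1(\widehat\omega)$, $\hat z^*\in\partial f(\hat x)+N^F_{\widehat\Omega}(\hat x)$ and $|||\hat z^*|||_+<3/2$. Then $\hat z^*=\theta(2e,e,0)+\hat w^*$ with $|\theta|<3/2$ and $\|w_i^*\|<1/4$.

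If $x_1=sy_\pm$ with $s>0$, then $1=\langle z_1^*,y_\pm\rangle<\theta/2+1/4<1$, which is impossible. Hence $x_1=0$, and $\hat x\in B_1(\widehat\omega)$ forces $x_2\ne e$. Then $\langle z_2^*,e\rangle=1$, so $\theta>3/4$ and $\langle z_1^*,e\rangle>5/4$. But $e\in\operatorname{conv}\Omega_1$ implies $\langle z_1^*,e\rangle\le1$. Thus, the collection does not admit exact alignment with respect to this norm.
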